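# A Shifted Nuclear Norm and the Convex Envelope of Rank on Off-Center Matrix Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Fazel, Hindi and Boyd proved that the nuclear norm is the convex envelope of the rank on the spectral norm unit ball centered at the origin. Bounds that come from measured data usually describe a ball with some other center $A$, and such a ball is not unitarily invariant.

In this paper we extend their theorem to every center with $\|A\|<1$. We replace the singular values by generalized eigenvalues of a matrix pencil, whose sum can be minimized by semidefinite programming. The sum is a convex lower bound on the rank, and for complex matrices it is the largest sublinear one. It is within a factor $(1+\|A\|)/(1-\|A\|)$ of the convex envelope, which recovers the original theorem at $A=0$. It is also within a factor $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ as $\epsilon\to0$, in all dimensions, provided $\|A\|\le 1-\epsilon$ or the matrix lies in $1-\epsilon$ times the ball. No sublinear function achieves a better order.

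We obtain a similar approximation for any center with no singular value equal to one, and use it to bound the order in system approximation.

## 1 Introduction

Many questions in control and identification lead to the problem

$$\begin{array}{ll}\text{minimize} & \mathbf{Rank}\,X\\ \text{subject to} & X\in\mathcal C,\end{array}\tag{1}$$

where $\mathcal C\subseteq\mathbf F^{m\times n}$ is convex and $\mathbf F$ is $\mathbf R$ or $\mathbf C$. The usual convex substitute for the rank is the nuclear norm $\|X\|_*=\sum_i\sigma_i(X)$. Its justification is theorem 1 of Fazel, Hindi and Boyd [FHB01]: no convex lower bound on the rank over $\{X\mid\|X\|\le1\}$ is larger. Here $\|\cdot\|$ is the spectral norm, or the Euclidean norm of a vector.

This theorem has been extended in several ways; see [HUL13] for a survey. Envelopes are known for the rank combined with a squared Frobenius distance [LO16], a unitarily invariant norm [GG18], or a matrix convex trace function [BCP23]. Convex hulls are known for low rank matrices under general convex spectral constraints [KTR22, LX23]. Up to a linear term, these problems are all unitarily invariant, so they reduce to problems about vectors. Without invariance, semidefinite relaxations are available [dAs03, CP26], but we know of no dimension-free comparison between them and the envelope on the sets studied here.

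We consider the balls

$$\mathcal B_A=\{X\in\mathbf F^{m\times n}\mid\|X-A\|\le1\}.$$

They include, after the rank preserving substitution $X\mapsto P^{1/2}XQ^{-1/2}$, every matrix ellipsoid $(X-X_0)^*P(X-X_0)\le Q$ with $P,Q>0$. Suppose $\|A\|<1$, and let

$$L(X)=\begin{bmatrix}0&X\\X^*&0\end{bmatrix},\qquad G=I+L(A)>0,\qquad K(X)=G^{-1/2}L(X)G^{-1/2}.$$

Let $\mu_1(X)\ge\dots\ge\mu_q(X)$ be the $q=\min\{m,n\}$ largest eigenvalues of $K(X)$. When $\mathcal C\subseteq\mathcal B_A$, we propose the relaxation

$$\begin{array}{ll}\text{minimize} & N_A(X)=\sum_{i=1}^q\mu_i(X)\\ \text{subject to} & X\in\mathcal C.\end{array}\tag{2}$$

We call $N_A$ the *shifted nuclear norm*, although $N_A(-X)\ne N_A(X)$ in general.

Two special cases are familiar. If $A=0$, the $\mu_i$ are the singular values, and $N_A$ is the nuclear norm. If $A=\mathbf{diag}(a)$ and $X=\mathbf{diag}(x)$ are real, then $N_A(X)=\sum_i\max\{x_i/(1+a_i),\,-x_i/(1-a_i)\}$. This is the standard relaxation of cardinality on an asymmetric box (see, e.g., [GMEH23]). The difficulty in the general case is that $A$ and $X$ have different singular vectors.

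In §2 we compare $N_A$ with the convex envelope and determine the order of the worst case gap. In §3 we write (2) as a semidefinite program (SDP), and in §4 we apply the results to system approximation. The longer proofs are in the appendices.

## 2 Convex envelope of rank on an off-center ball

Let $\phi_A$ be the convex envelope of the rank on $\mathcal B_A$, i.e., its largest convex lower bound there. A function is *sublinear* if it is convex and positively homogeneous. For $0<\epsilon\le1$ define

$$h(\epsilon)=\frac{\ell}{\log(1+\ell)},\qquad \ell=\log(e/\epsilon).$$

The function $h$ is decreasing, is at least $1/\log2$, and is asymptotic to $\log(1/\epsilon)/\log\log(1/\epsilon)$ as $\epsilon\to0$.

**Theorem 1** *Let $a=\|A\|<1$, $X\in\mathcal B_A$, and $\epsilon=1-\min\{a,\mu_1(X)\}$. Then*

$$N_A(X)\le\phi_A(X)\le\min\left\{\frac{1+a}{1-a},\ 26\,h(\epsilon)\right\}N_A(X).\tag{3}$$

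*We have $\phi_A(X)=N_A(X)$ if all singular values of $X-A$ equal one, and also if $\mathbf F=\mathbf C$ and $N_A(X)\le1$.*

*The function $N_A$ is sublinear. Every sublinear lower bound on the rank over $\mathcal B_A$ is at most $N_A$ if $\mathbf F=\mathbf C$, and at most $2N_A$ if $\mathbf F=\mathbf R$.*

For $A=0$, (3) is the theorem of [FHB01]. We will see that $\mu_1(X)\le t$ is equivalent to $X\in t\mathcal B_A$. Thus on $\frac12\mathcal B_A$, for example, $N_A$ gives the envelope up to an absolute constant, for all $\|A\|<1$ and all dimensions.

We do not obtain an exact formula at every point when $A\neq0$. The next result shows that the envelope is in general not sublinear, and that the order of $h$ is correct.

**Theorem 2** *There is a constant $c>0$ such that, for every $\epsilon\in(0,1)$, there are real square matrices $A$ and $X\ne0$ with $\|A\|\le1-\epsilon$, $\mu_1(X)\le1-\epsilon$, and, over either field,*

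$$\phi_A(X)\ge c\,h(\epsilon)N_A(X).$$

By the last statement of theorem 1, the same gap, up to a factor of two, occurs for every norm or other sublinear function that bounds the rank from below.

These results bear on problem (1) as follows. If $\mathcal C\subseteq\mathcal B_A$, the optimal value of (2) is a lower bound on that of (1). The bound of [FHB01], applied to the smallest centered ball containing $\mathcal B_A$, is the minimum of $\|X\|_*/(1+a)$. The new bound is never smaller, by (9) below, and it can be larger by any factor.

For example, take $A=aI\in\mathbf R^{n\times n}$, an integer $1\le k\le n$, and

$$\mathcal C=\{X\in\mathcal B_A\mid\mathbf{Tr}\,X\le-k(1-a)\}.$$

Compressing $K(X)$ to the vectors $(x,-x)$ gives $N_A(X)\ge-\mathbf{Tr}\,X/(1-a)$. Since $(a-1)\,\mathbf{diag}(I_k,0)$ is feasible, (1) and (2) both have value $k$. The nuclear norm bound is $k(1-a)/(1+a)$.

Balls that miss the origin can be handled by a translation. Suppose $r$ singular values of $A$ exceed one and the others are less than one. Split the singular value decomposition (SVD) accordingly as $A=A_1+A_2$, with $\mathbf{Rank}\,A_1=r$ and $\|A_2\|<1$. Define the convex function

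$$\psi_A(X)=\max\{r,\ N_{A_2}(X-A_1)-r\}.$$

**Corollary 1** *Suppose no singular value of $A$ equals one. For $X\in\mathcal B_A$ and $\epsilon=\max\{1-\|A_2\|,\ (1-\|X-A\|)/2\}$,*

$$\psi_A(X)\le\phi_A(X)\le53\,h(\epsilon)\,\psi_A(X).$$

Theorem 1 is proved in appendix A, theorem 2 in appendix B, and the corollary in appendix C.

## 3 Shifted nuclear norm minimization via SDP

The epigraph of $N_A$ can be described by linear matrix inequalities (LMIs) of size $m+n$. This follows from the standard representation of the sum of the positive eigenvalues.

**Lemma 1** *Let $\|A\|<1$. Then $N_A(X)\le t$ if and only if some Hermitian $Q$ satisfies*

$$Q\ge0,\qquad Q\ge L(X),\qquad \mathbf{Tr}\,G^{-1}Q\le t.$$

Problem (2) therefore becomes

$$\begin{array}{ll}\text{minimize} & \mathbf{Tr}\,G^{-1}Q\\ \text{subject to} & Q\ge0,\quad Q\ge L(X),\quad X\in\mathcal C,\end{array}\tag{4}$$

in the variables $X$ and $Q$. This is an SDP when LMIs define $\mathcal C$. The center enters only through the cost matrix $G^{-1}$. Minimizing $\psi_A$ takes one more scalar variable and two linear inequalities. The lemma is proved in appendix C.

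## 4 Lower bounds for minimum order system approximation

We return to the application in [FHB01, §4]. Fix distinct poles $p_1,\dots,p_d$, and let

$$H(s)=R_0+\sum_{i=1}^d\frac{R_i}{s-p_i}.$$

The task is to minimize the McMillan degree $\sum_{i=1}^d\mathbf{Rank}\,R_i$, while matching data $F_1,\dots,F_l$ at frequencies $\omega_1,\dots,\omega_l$ within a tolerance $\eta$.

### 4.1 Balls for the residues

Suppose $l>d$, and the points $j\omega_k$ are distinct and are not poles. The functions $1$ and $1/(s-p_i)$ are linearly independent on these points. Hence there are scalars $c_{ik}$ such that $R_i=\sum_kc_{ik}H(j\omega_k)$ for every $H$ of the form above. Each acceptable model then satisfies

$$\|R_i-\hat R_i\|\le\rho_i,\qquad \hat R_i=\sum_kc_{ik}F_k,$$

for any $\rho_i\ge\eta\sum_k|c_{ik}|$. We choose such a $\rho_i>0$ that is not a singular value of $\hat R_i$.

### 4.2 SDP bound

By corollary 1 and lemma 1, the problem

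$$\begin{array}{ll}\text{minimize} & \sum_{i=1}^d\psi_{\hat R_i/\rho_i}(R_i/\rho_i)\\ \text{subject to} & \|H(j\omega_k)-F_k\|\le\eta,\quad k=1,\dots,l,\end{array}\tag{5}$$

is an SDP whose value is a lower bound on the minimum order. Conjugate symmetry of the residues can be added as a linear constraint.

On the product of the balls, the envelope of the degree is the sum of the envelopes of the ranks. So at each point, no convex lower bound on the degree over this product exceeds the objective of (5) by more than the largest of the $d$ factors in corollary 1.

## A Proof of theorem 1

We use the description of the envelope by convex combinations [Roc70, §5]:

$$\phi_A(X)=\inf\{\mathbf E\,\mathbf{Rank}\,\tilde X\mid \mathbf E\,\tilde X=X\},\tag{6}$$

where $\tilde X$ is a random matrix with finitely many values, all in $\mathcal B_A$. If $A$ and $X$ are real, taking the entrywise real part of a complex $\tilde X$ preserves these conditions and at most doubles the rank. So *the real envelope is at most twice the complex one*.

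**Part 1.** *The lower bound.* By Sylvester's law of inertia, $K(X)$ has $\mathbf{Rank}\,X$ positive eigenvalues and as many negative ones. Hence exactly $\mathbf{Rank}\,X$ of the $\mu_i$ are positive, and the others are zero. It follows that

$$N_A(X)=\max_{0\le P\le I}\mathbf{Tr}\,PK(X),$$

which is sublinear. For $s>0$, counting the negative eigenvalues of $sG-L(X)=s(I+L(A-X/s))$ gives

$$\mu_i(X)>s\iff\sigma_i(A-X/s)>1.\tag{7}$$

In particular, $\mu_1(X)\le s$ if and only if $X\in s\mathcal B_A$. On $\mathcal B_A$ we thus have $N_A\le\mathbf{Rank}$, and so $N_A\le\phi_A$.

Let $X\in\mathcal B_A$ and $Z=A-X$, so that $A-X/s=(Z-(1-s)A)/s$. If $\sigma_q(Z)=1$, all singular values of this matrix exceed one for $s<1$. Then $N_A(X)=q=\mathbf{Rank}\,X$, which proves the first equality statement. For general $Z$, the choice $s=(1+\|Z\|)/2$ gives

$$\mu_1(X)\le(1+\|A-X\|)/2.\tag{8}$$

Finally, (7) and the inequality $\sigma_i(A-X/s)\ge\sigma_i(X)/s-a$ give

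$$\mu_i(X)\ge\sigma_i(X)/(1+a).\tag{9}$$

**Part 2.** *Splitting along a rank one line.* We will build $\tilde X$ by repeated rank one splitting, as laminates are built in the calculus of variations. Let $f_P(W)=W(I+PW)^{-1}$. Suppose $I+PW$ is invertible, and for vectors $u,v$ set $c=v^*(I+PW)^{-1}Pu$. Then $I+P(W+zuv^*)$ is invertible exactly when $1+cz\ne0$. In that case the Sherman–Morrison formula gives

$$f_P(W+zuv^*)=f_P(W)+\frac z{1+cz}\,(I+WP)^{-1}uv^*(I+PW)^{-1}.$$

Suppose also that $z\neq0$, $0<p\le1$, and $\xi$ satisfies

$$1/\xi=p/z-(1-p)c.\tag{10}$$

Then $1/\xi+c=p(1/z+c)$, and therefore

$$f_P(W+zuv^*)=(1-p)f_P(W)+p\,f_P(W+\xi uv^*).\tag{11}$$

**Part 3.** *The factor $(1+a)/(1-a)$.* Let $D_1=(I-AA^*)^{1/2}$, $D_2=(I-A^*A)^{1/2}$, and

$$g(W)=D_1f_{-A^*}(W)D_2.$$

The Möbius transformation $W\mapsto A-g(W)$ maps the closed unit ball onto itself [Har74]. So $g$ maps the unit ball onto $\mathcal B_A$, and it preserves rank. Write $X=g(W)$, with SVD $W=\sum_is_iu_iv_i^*$, where $1\ge s_1\ge s_2\ge\dots>0$. Put

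$$p_i=\frac{(1+a)s_i}{1+as_i}\le1.$$

We apply (11) to each term of the SVD in turn, with $z=s_i$ and $p=p_i$. All coefficients of the $u_jv_j^*$ keep modulus at most one. Indeed, suppose this holds before step $i$, and let $W'$ be the sum of the other terms. Then $I-A^*(W'+zu_iv_i^*)$ is invertible whenever $a|z|<1$, so $|c|\le a$. By (10),

$$|1/\xi|\ge p_i/s_i-(1-p_i)a=1.$$

At the end, the $i$th coefficient is nonzero with probability $p_i$. Hence $\phi_A(X)\le\sum_ip_i$.

To bound $p_i$, let $y=(I-A^*W)^{-1}D_2x$. The unitary matrix $\begin{bmatrix}A&D_1\\D_2&-A^*\end{bmatrix}$ sends $(x,-Wy)$ to $((A-X)x,y)$. There is an $i$-dimensional space of vectors $x$ on which $\|Wy\|\ge s_i\|y\|$. For a unit vector in this space, set $b=\|Xx\|=\|D_1Wy\|$. Then

$$1-(a+b)^2\le1-\|(A-X)x\|^2=\|y\|^2-\|Wy\|^2\le(s_i^{-2}-1)\frac{b^2}{1-a^2}.$$

This rearranges to $(1-a^2-ab)^2\le b^2/s_i^2$, which implies $b\ge(1-a)p_i$. So $\sigma_i(X)\ge(1-a)p_i$, and by (9),

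$$\phi_A(X)\le\frac{\|X\|_*}{1-a}\le\frac{1+a}{1-a}N_A(X).$$

This part is valid over both fields. *From now on $\mathbf F=\mathbf C$.*

**Part 4.** *Exactness for $N_A(X)\le1$.* We use a factorization device from Rantzer's proof of the Kalman–Yakubovich–Popov lemma [Ran96]; see also [CV17].

Write $K(X)=T^2-T_-^2$, where $T$ and $T_-$ are the square roots of the positive and negative parts. Partition $G^{1/2}=[B\ \ J]$, so that $B^*B=I_m$, $J^*J=I_n$, and $B^*J=A$. Note that

$$\|I-Y\|\le1\implies B^*YJ\in\mathcal B_A.\tag{12}$$

The diagonal blocks of $L(X)=[B\ \ J]^*(T^2-T_-^2)[B\ \ J]$ vanish. Hence $T_-B=U_1TB$ and $T_-J=U_2TJ$ for some unitary $U_1,U_2$. With $U=U_1^*U_2$, the upper right block reads

$$X=B^*T(I-U)TJ.\tag{13}$$

Let $U=\sum_jw_jv_jv_j^*$ with the $v_j$ orthonormal, and write $Tv_j=\sqrt{\lambda_j}\,u_j$ with $\|u_j\|=1$. Then

$$X=\sum_j\lambda_jX_j,\qquad X_j=(1-w_j)B^*u_ju_j^*J,\qquad\sum_j\lambda_j=\mathbf{Tr}\,T^2=N_A(X).$$

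The matrices $I-(1-w_j)u_ju_j^*$ are unitary, so $X_j\in\mathcal B_A$ by (12). If $N_A(X)\le1$, we put the remaining weight on the zero matrix and obtain $\phi_A(X)\le N_A(X)$.

A sublinear lower bound on the rank is therefore at most $N_A$ on the set $\{N_A\le1\}\subseteq\mathcal B_A$, and by homogeneity everywhere. In the real case the same argument gives $2N_A$.

**Part 5.** *Rounding.* In this part and the next we assume $\mu_1(X)=\|T\|^2<1$. A matrix $V$ is *accretive* if $\mathbf{Re}\,V=(V+V^*)/2\ge0$. In that case $\|(I+V)^{-1}\|\le1$, and $I-2f_I(V)=(I-V)(I+V)^{-1}$ is a contraction. By (12),

$$\tilde g(V)=2B^*f_I(V)J\in\mathcal B_A.$$

We call a finite sum $\sum_jz_jt_jt_j^*$ *admissible* if $\mathbf{Re}(1/z_j)=1$ for all $j$, and we call $\sum_j\|t_j\|^2$ its *weight*. Each term of an admissible sum is accretive.

We first show that $X=\tilde g(V)$ for an admissible $V$. Let $D=(I-U)/2$, so that $\|D\|\le1$ and $D+D^*=2D^*D$. Define

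$$\Omega=D(I-T^2D)^{-1},\qquad V=T\Omega T=TDT(I-TDT)^{-1}.$$

Then $f_I(V)=TDT$, so $X=\tilde g(V)$ by (13). The identity

$$(I-T^2D)^*D+D^*(I-T^2D)=2D^*(I-T^2)D$$

gives $\Omega+\Omega^*=2\Omega^*(I-T^2)\Omega$. Hence $D'=(I-T^2)^{1/2}\Omega(I-T^2)^{1/2}$ satisfies $D'+D'^*=2D'^*D'$, which says that $I-2D'$ is unitary. So $D'=\sum_jz_jy_jy_j^*$, summed over the nonzero eigenvalues, with the $y_j$ orthonormal and $\mathbf{Re}(1/z_j)=1$. Setting $t_j=T(I-T^2)^{-1/2}y_j$, we get

$$V=\sum_jz_jt_jt_j^*,\qquad M=\sum_jt_jt_j^*\le T^2(I-T^2)^{-1}.\tag{14}$$

Next we claim that if $V_0$ is accretive and $V_1$ is any admissible sum of weight $w$, then

$$\phi_A(\tilde g(V_0+V_1))\le\mathbf{Rank}\,V_0+w.\tag{15}$$

We use induction on the number of nonzero terms of $V_1$. With no terms, the claim holds because $\mathbf{Rank}\,\tilde g(V_0)\le\mathbf{Rank}\,V_0$. Otherwise pick a term $ztt^*$. If $\|t\|\ge1$, move it into $V_0$, which does not increase the right side of (15).

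If $\|t\|<1$, apply (11) with $P=I$, $W=V_0+V_1-ztt^*$, $u=v=t$, and $p=\|t\|^2$. Since $W$ is accretive, $|c|\le p$, and (10) gives $\mathbf{Re}(1/\xi)\ge p-(1-p)p>0$. Thus with probability $1-p$ the term is deleted, and with probability $p$ it becomes an accretive rank one matrix, which we add to $V_0$. The expected rank of $V_0$ grows by at most $p$, and the weight drops by $p$. Convexity of $\phi_A$ and the induction hypothesis give (15).

**Part 6.** *Trading weight for rank.* The weight in (14) can be very large when $\mu_1$ is near one. We show that $V=V_0+V_1$, with $V_0$ accretive and $V_1$ admissible of weight $w$, where for every $\Lambda>0$

$$\mathbf{Rank}\,V_0+w\le\frac{3\log\det(I+\Lambda M)}{\log(1+\Lambda)}.\tag{16}$$

We remove a direction once it has accumulated unit mass, an idea from online principal component analysis [BGKL15]. The removals are counted with a determinant, as in [CMP16].

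Let $s_j=\mathbf{Re}\,z_j>0$ and

$$\Sigma(s)=\sum_j\min\{s,s_j\}\,t_jt_j^*.$$

Then $\Sigma(0)=0$ and $\Sigma(\infty)=\mathbf{Re}\,V$. For $s>0$, the matrix $\Sigma(s)/s$ is continuous and nonincreasing, equals $M$ for small $s$, and tends to zero as $s\to\infty$.

We define orthogonal projections $\Pi_k$, starting from $\Pi_0=I$, and write $M_k=\Pi_kM\Pi_k$. If $\|M_{k-1}\|>1$, let $\tau_k$ be the largest $s>0$ with $\|\Pi_{k-1}\Sigma(s)\Pi_{k-1}\|=s$. Let $u_k$ be a unit eigenvector of $\Pi_{k-1}\Sigma(\tau_k)\Pi_{k-1}$ with eigenvalue $\tau_k$, and put $\Pi_k=\Pi_{k-1}-u_ku_k^*$. Then

$$\Pi_{k-1}\Sigma(\tau_k)\Pi_{k-1}=\Pi_k\Sigma(\tau_k)\Pi_k+\tau_ku_ku_k^*.\tag{17}$$

The process stops at some $r\ge0$ with $\|M_r\|\le1$. Compression does not increase the norm, so $\tau_1\ge\dots\ge\tau_r$. Set $\tau_0=\infty$, $\tau_{r+1}=0$, and

$$\Pi(s)=\Pi_r+\sum_{1\le k\le r:\ \tau_k<s}u_ku_k^*,$$

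which equals $\Pi_k$ for $\tau_{k+1}<s\le\tau_k$. Define

$$V_1=\sum_j\frac{z_j}{s_j}\int_0^{s_j}\Pi(s)t_jt_j^*\Pi(s)\,ds,\qquad V_0=V-V_1.$$

Since $\Pi(s)$ is a step function, $V_1$ is an admissible sum. Since $\Pi_rV_0\Pi_r=0$, we have $\mathbf{Rank}\,V_0\le2r$. Summation by parts and (17) give

$$\mathbf{Re}\,V_1=\sum_{k=0}^r\Pi_k\big(\Sigma(\tau_k)-\Sigma(\tau_{k+1})\big)\Pi_k=\mathbf{Re}\,V-\sum_{k=1}^r\tau_ku_ku_k^*,$$

so $V_0$ is accretive. The weight of $V_1$ satisfies

$$w\le\sum_j\|\Pi(s_j)t_j\|^2=\mathbf{Tr}\,M_r+\sum_{k=1}^r\sum_{j:\,s_j>\tau_k}|u_k^*t_j|^2\le\mathbf{Tr}\,M_r+r,$$

because each inner sum is at most $u_k^*\Sigma(\tau_k)u_k/\tau_k=1$.

It remains to bound $r+\mathbf{Tr}\,M_r$. From $M\ge\Sigma(\tau_k)/\tau_k$ and (17) we get $M_{k-1}\ge u_ku_k^*$. Cramer's rule then gives

$$\frac{\det(I+\Lambda M_k)}{\det(I+\Lambda M_{k-1})}=u_k^*(I+\Lambda M_{k-1})^{-1}u_k\le\frac1{1+\Lambda}.$$

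The eigenvalues of $M_r$ lie in $[0,1]$, where $\log(1+\Lambda x)\ge x\log(1+\Lambda)$. Therefore

$$(r+\mathbf{Tr}\,M_r)\log(1+\Lambda)\le\log\det(I+\Lambda M).$$

As $\mathbf{Rank}\,V_0+w\le3r+\mathbf{Tr}\,M_r$, this proves (16).

**Part 7.** *The factor $h(\epsilon)$.* Suppose $\mu_1(X)\le1-\eta$ with $\eta>0$. For $0\le\mu\le1-\eta$,

$$\log\Big(1+\frac{\Lambda\mu}{1-\mu}\Big)\le\Lambda\mu+\log\frac1{1-\mu}\le\mu\big(\Lambda+\log(e/\eta)\big),$$

where the last step uses $(1-\mu)\log\frac1{1-\mu}\le\mu$. Combining this with (14), (15) and (16) gives

$$\phi_A(X)\le\frac{3(\Lambda+\log(e/\eta))}{\log(1+\Lambda)}\,N_A(X).\tag{18}$$

If $\mu_1(X)\le a$, we take $\eta=\epsilon$ and $\Lambda=\ell=\log(e/\epsilon)$, and obtain the factor $6h(\epsilon)$.

Otherwise $\epsilon=1-a$, and $X$ may lie on the boundary of $\mathcal B_A$. Let $k$ be the number of singular values of $Z=A-X$ that exceed $1-\epsilon/2$. For $i\le k$,

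$$\sigma_i(A-2X)=\sigma_i(2Z-A)>2-\epsilon-a=1,$$

so $\mu_i(X)>1/2$ by (7). Hence $k\le2N_A(X)$. If $k=q$, then $\phi_A(X)\le2N_A(X)$ and we are done.

If $k<q$, use singular vector bases to write $Z=\mathbf{diag}(Z_1,Z_2)$, with $Z_1$ of size $k\times k$ and $\|Z_2\|\le1-\epsilon/2$. Partition $A$ and $X$ in the same way. Replacing the block $X_{22}$ by any $X'\in\mathcal B_{A_{22}}$ gives a matrix in $\mathcal B_A$ of rank at most $2k+\mathbf{Rank}\,X'$. By (6),

$$\phi_A(X)\le2k+\phi_{A_{22}}(X_{22}).$$

Passing to a submatrix does not increase singular values, so (7) gives $N_{A_{22}}(X_{22})\le N_A(X)$. By (8), the bound (18) applies to $A_{22}$ and $X_{22}$ with $\eta=\epsilon/4$. Taking $\Lambda=\ell\ge1$, we find

$$\phi_A(X)\le\Big(4+\frac{3(2\ell+\log4)}{\log(1+\ell)}\Big)N_A(X)\le(6+10\log2)\,h(\epsilon)N_A(X).$$

The constant is less than $13$, and so less than $26$ in the real case. □

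## B Proof of theorem 2

**Part 1.** *The example.* Let $n\ge2$ be even and $\beta=6n^2$. For $1\le i,j\le n$ put

$$\delta_j=\beta^{-4n-5j},\qquad\delta_{ij}=\min\{\delta_i,\delta_j\},\qquad\gamma_{ij}=\beta^{2(j-i)-1}.$$

Let $S$ be the skew-symmetric matrix with $S_{ij}=\gamma_{ij}\delta_j$ for $i<j$. Comparing exponents gives

$$\frac{\delta_{ij}}{\gamma_{ij}\delta_j}\le\frac1\beta\quad(i\ne j),\qquad\frac{|S_{ij}|}{\gamma_{ij}\delta_j}\le\frac1\beta\quad(i>j),\tag{19}$$

and $\|Se_j\|\le\beta^{2n}\delta_j$ for the standard basis vectors $e_j$. Let $\Delta=\mathbf{diag}(\delta_j)$ and $Z=(I-\Delta^2)^{1/2}$. Define the orthogonal matrix

$$O=(I+S/2)(I-S/2)^{-1}=I+S+\tfrac12S(I-S/2)^{-1}S.$$

We take

$$Y=O-Z,\qquad A=(O+Z)/2,\qquad X=Y/2.$$

Then $A-X=Z$ and $\|A\|\le1-\delta_n^2/4$. Since $\|(I-S/2)^{-1}\|\le1$ and $0\le1-Z_{jj}\le\delta_j^2$,

$$|Y_{ij}-S_{ij}|\le\beta^{4n}\delta_i\delta_j\le\delta_{ij}/\beta.\tag{20}$$

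**Part 2.** *Bounding $N_A(X)$.* For $0<s<1$, let $\theta=(1-s)/(2s)$. Then $A-X/s=(1+\theta)Z-\theta O$, and

$$I-(A-X/s)^T(A-X/s)=(1+\theta)(\Delta^2-\theta Y^TY).$$

Counting negative eigenvalues and using (7), we get

$$\mu_i(X)=\frac{\sigma_i(Y\Delta^{-1})^2}{2+\sigma_i(Y\Delta^{-1})^2}.$$

As $\|Y\|\le2$, this gives $\mu_1(X)\le1-\delta_n^2/4$.

We have $\gamma_{ij}\le1/\beta$ for $i\ge j$. With (19) and (20), this shows that $Y\Delta^{-1}$ differs from the rank one matrix $[\gamma_{ij}]$ by at most $3/\beta$ in each entry. Hence $\sum_{i\ge2}\sigma_i(Y\Delta^{-1})^2\le9n^2/\beta^2\le1$, and

$$N_A(X)\le3/2.$$

**Part 3.** *Bounding $\phi_A(X)$.* Let $\tilde X=X+\Xi$ be any real or complex random matrix allowed in (6). Then $Z-\Xi$ is a contraction and $\mathbf E\,\Xi=0$, so

$$1\ge\mathbf E\|(Z-\Xi)e_j\|^2=1-\delta_j^2+\mathbf E\|\Xi e_j\|^2.$$

The same holds for rows, so $\mathbf E|\Xi_{ij}|^2\le\delta_{ij}^2$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ we have $|\Xi_{ij}|\le2n\delta_{ij}$ for all $i,j$. On this event, (20) gives

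$$|2\tilde X_{ij}-S_{ij}|\le(4n+1)\delta_{ij}.$$

Take the submatrix of $2\tilde X$ with $i$ odd and $j$ even, and divide each entry by $\gamma_{ij}\delta_j$. This is a row and column scaling, so it preserves rank. By (19), the result differs from the upper triangular matrix of ones by at most $(4n+2)/\beta\le5n/\beta$ in each entry. The difference thus has norm at most $(n/2)(5n/\beta)<1/2$. The inverse of the triangular matrix is the identity minus a shift, which has norm at most two. The submatrix is therefore invertible, and $\mathbf{Rank}\,\tilde X\ge n/2$ on this event. We conclude that

$$\phi_A(X)\ge3n/8\ge(n/4)N_A(X).$$

**Part 4.** *Choosing $n$.* The example meets the conditions of the theorem whenever $\epsilon\le\epsilon_n=(6n^2)^{-18n}/4$. For $\epsilon\le\epsilon_2$, take the largest even $n$ with $\epsilon\le\epsilon_n$. Then $\epsilon>\epsilon_{n+2}$, so $\log(e/\epsilon)\le Cn\log n$ for an absolute constant $C$. Hence $h(\epsilon)$ is at most a constant times $n$. For $\epsilon>\epsilon_2$, the function $h$ is bounded, and $A=0$, $X=(1-\epsilon)I$ suffices. □

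## C Proofs of corollary 1 and lemma 1

*Proof of corollary 1.* Let $X\in\mathcal B_A$. For $i\le r$ we have $\sigma_i(X)\ge\sigma_i(A)-1>0$, so $\mathbf{Rank}\,X\ge r$. Also $X-A_1\in\mathcal B_{A_2}$, and the ranks of $X$ and $X-A_1$ differ by at most $r$. Hence the convex function $\psi_A$ is a lower bound on the rank.

By (6), (8) and theorem 1,

$$\phi_A(X)\le r+\phi_{A_2}(X-A_1)\le r+26\,h(\epsilon)N_{A_2}(X-A_1).$$

The upper bound follows, since $r\le\psi_A(X)$, $N_{A_2}(X-A_1)\le2\psi_A(X)$, and $h\ge1$. □

*Proof of lemma 1.* With $P=G^{-1/2}QG^{-1/2}$, the conditions become $P\ge0$, $P\ge K(X)$, and $\mathbf{Tr}\,P\le t$.

($\Longleftarrow$) Let $\Pi$ project onto the eigenvectors of $K(X)$ with positive eigenvalues. Then $N_A(X)=\mathbf{Tr}\,\Pi K(X)\le\mathbf{Tr}\,\Pi P\le t$.

($\Longrightarrow$) Take $P$ to be the positive part of $K(X)$. □
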